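# Incompressibility of undetectable layers in symmetric multi-layer block models

Claude

*Autonomous unpublished manuscript*

## Abstract

Classes that are invisible in every layer of a multi-layer network can be found by pooling the layers. We ask whether the layers can be summarized first. We consider the symmetric multi-graph stochastic block model with a fixed number of classes, $N$ nodes, density $p\le 1/2$ and average degree $d=Np\gg\log N$. The signal-to-noise ratio of a layer is bounded away from zero and lies strictly below the information-theoretic detectability limit and the Kesten–Stigum bound.

We prove that *any* $b$-bit summary of such a layer carries only $O(1+b/d)$ information about the classes. Hence $T$ layers, summarized separately in $b\ge d$ bits each, cannot beat chance unless $Tb$ is at least of order $Nd$, the number of edges in a whole layer. When $b\ge N$ and $T$ exceeds a constant, reporting raw edges attains this bound up to a factor $\log(1/p)$. Above the detectability limit, $O(N)$ bits suffice.

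We also allow $r$ rounds of $T$ layers, with feedback between rounds. For dense, sufficiently weak layers, with $T$ and $b/N$ above a constant, the requirement becomes $T^rb\gtrsim N^2$. It is necessary and sufficient up to a constant factor per round.

## 1 Introduction

Dynamic and multi-layer networks record many relations on one set of nodes. In the multi-graph stochastic block model (SBM) of Holland et al. (1983), all layers share one division of the nodes into classes. Han, Xu and Airoldi (2015) showed that this division can be learned by accumulating layers, even when a single layer says little.

Their estimators use all of the raw layers. They also tried a cheaper method, which clusters each layer and takes a majority vote. In their simulation, voting gained nothing from extra layers when each layer was below the detectability limit, but it did gain above the limit.

One might blame the vote, or the use of hard labels. A layer could instead be summarized by soft assignments, eigenvectors, a sketch or a learned embedding. Such summaries are attractive when snapshots must be archived as they arrive, or when different parties hold different relations. The general question is whether *any* concise representation of a layer preserves what it contributes to the joint analysis.

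We answer this question for symmetric layers with degree $d\gg\log N$ and signal-to-noise ratio of constant order. We first show that, strictly below the detectability limit, the posterior correlation matrix of a layer is the inverse of an explicit matrix, up to bounded Frobenius error (Section 4.1). We deduce that such a layer is incompressible (Section 4.2). To beat chance from separate summaries of at least $d$ bits each, one must store order $Nd$ bits in total. For dense layers the cost therefore jumps from $O(N)$ bits to order $N^2$ bits at the limit. Finally we study feedback (Section 4.3). For dense layers it reduces the cost to $O(N\log N)$ bits, and when the layers are also sufficiently weak we determine the trade-off between rounds, layers and bits.

The central result is Theorem 2. It places no restriction on the form or the running time of the summary. It holds for every fixed number of classes and arbitrarily close to the detectability limit, whose location the proof does not need to know.

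## 2 Related work

The theory of multi-layer block models mostly assumes access to all edges. It includes minimax rates (Paul and Chen, 2016), statistical and computational thresholds (Lei et al., 2023), and sharp thresholds with covariates (Gong et al., 2026).

Lower bounds for estimation from short messages were developed by Zhang et al. (2013) and Braverman et al. (2016), and for tensor problems by Dudeja and Hsu (2024). Acharya et al. (2022) separated interactive from non-interactive protocols for sparse means. An argument that is valid for interactive protocols cannot give our bound, because Theorem 4 shows that the bound fails with feedback.

Distributed principal component analysis by averaging local estimates was studied by Garber et al. (2017) and Fan et al. (2019). The closest lower bounds that we know concern *linear* measurements of a spiked Gaussian matrix, either non-adaptive (Li and Woodruff, 2016) or adaptive (Simchowitz et al., 2018; Kacham and Woodruff, 2023). Our summaries are arbitrary functions of a layer and may, for example, compute its exact posterior. This is why the detectability limit enters.

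Theorem 1 is a block model counterpart of results for the Sherrington–Kirkpatrick model by El Alaoui and Gaitonde (2022), whose formulation we follow, and by Brennecke et al. (2022). Those results concern two spin values and Gaussian couplings. The matrix in Theorem 1 is a weighted form of the Bethe Hessian (Saade et al., 2014).

We borrow several other ideas. Truncating a second moment by overlaps is due to Coja-Oghlan et al. (2018) and Mossel et al. (2024). Validation on held-out pairs appears in Hopkins and Steurer (2017) and Ding et al. (2025). The use of transportation inequalities for converse theorems goes back to Marton (1986); see also Polyanskiy and Wu (2016).

## 3 Symmetric multi-graph stochastic block model

Fix $K\ge2$ and let $\phi(a,a')=K\mathbf 1\{a=a'\}-1$. The labels $c_1,\dots,c_N$ are independent and uniform on $[K]$. Given $c$, all edges in all layers are independent, with
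$$G^t_{ij}\sim\mathrm{Bern}\big(p\,[1+\theta\phi(c_i,c_j)]\big),\qquad i<j .$$
The parameters are known and depend on $N$, and $\theta$ may have either sign. Throughout,
$$p\le\tfrac12,\qquad d=Np,\qquad d/\log N\to\infty,\qquad \lambda=\frac{Np\theta^2}{1-p}.$$

The accuracy $\mathrm{acc}(\hat c)$ is the fraction of correct labels, maximized over permutations of the classes. Parameters are *undetectable* if $\sup_{\hat c}E\,\mathrm{acc}(\hat c)\to1/K$, where $\hat c$ ranges over all estimators based on one layer. We call $(p,\theta)$ **subcritical** if, for some fixed $\eta>0$,
$$\eta\le\lambda\le1-\eta\qquad\text{and}\qquad (p,(1+\eta)\theta)\text{ is undetectable.}$$
Here $\lambda=1$ is the Kesten–Stigum bound (Decelle et al., 2011). For $K=2$, every $\lambda$ bounded away from $0$ and $1$ is subcritical. For any $K$, so is every sufficiently small $\lambda$ bounded away from $0$. Both facts are checked at the end of Appendix A. Subcriticality gives $\theta^2\asymp1/d$.

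All statements are for large $N$. Positive constants $C,\gamma$ may change from line to line. They depend on $K$ and the parameter sequence, but not on $N,T,b,r$ or the summaries. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, $D$ for relative entropy and $I$ for mutual information.

**Overlaps.** Choose $u_1,\dots,u_K\in\mathbb R^{K-1}$ with $u_a\cdot u_{a'}=\phi(a,a')$. Then $\sum_a u_a=0$ and $K^{-1}\sum_a u_au_a^\top=\mathrm{Id}$. For labelings of $n$ nodes, put
$$R(x,x')=\frac1n\sum_i u_{x_i}u_{x_i'}^\top,\qquad\text{so that}\qquad n^2|R(x,x')|^2=\sum_{i,j}\phi(x_i,x_j)\phi(x_i',x_j').$$
We have
$$\gamma|R(c,\hat c)|\le \mathrm{acc}(\hat c)-1/K\le C|R(c,\hat c)|.\tag{1}$$
Indeed, the middle term is $K^{-1}\max_\pi \mathrm{tr}(R^\top O_\pi)$, where $O_\pi u_a=u_{\pi(a)}$. For uniform $\pi$, this trace has mean $0$, variance $|R|^2/(K-1)$ and absolute value at most $\sqrt{K-1}\,|R|$.

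**Weighted layers.** Put $w_{ij}=\theta(G_{ij}-p)/(1-p)$ and $w_{ii}=0$. Given $c$, the weight $w_{ij}$ has law
$$(1+w\,\phi(c_i,c_j))\,q(dw),\tag{2}$$
where $q$ is its law when $G_{ij}\sim\mathrm{Bern}(p)$.

We will need other laws $q$ as well. Call $q$ *admissible* if it has mean zero, has variance $\lambda_q/N$ with $\lambda_q\le1-\eta/2$, and is supported between $(1+\eta/2)\theta$ and $-(1+\eta/2)\theta p/(1-p)$. An *admissible layer* has conditionally independent weights with law (2). The original layer is admissible, with $\lambda_q=\lambda$.

Let $P$ be the law of an admissible layer and $Q$ the law of independent weights drawn from $q$. The posterior is
$$\mu_w(x)\propto\exp\Big(\sum_{i<j}J_{ij}\phi(x_i,x_j)\Big),\qquad J_{ij}=\frac1K\log\frac{1+(K-1)w_{ij}}{1-w_{ij}}.\tag{3}$$
It is invariant under permutations of the classes.

## 4 Estimation from summarized layers

### 4.1 Posterior correlations in a single layer

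Let $M_{ij}(w)=E[\phi(c_i,c_j)\mid w]/(K-1)$. Define $H(w)$ by
$$H_{ii}=1+\sum_{j}\frac{w_{ij}^2}{1-w_{ij}^2},\qquad H_{ij}=-\frac{w_{ij}}{1-w_{ij}^2}\quad(i\ne j).$$

**Theorem 1.** *If $(p,\theta)$ is subcritical, then every admissible layer satisfies*
$$E\,|H(w)M(w)-\mathrm{Id}|^2\le C .$$

The bound is on the sum of all $N^2$ squared entries. We remove one node and expand in its weights. The matrix $H$ cancels the first-order terms exactly, and the following lemmas control the rest.

**Lemma 1.** *In the setting of Theorem 1, restrict the layer to $n\in\{N-1,N\}$ nodes, and let $x,x'$ be independent samples from its posterior.*

*(a) For each $\varepsilon>0$ there is $\gamma_\varepsilon>0$ with $\Pr(|R(x,x')|\ge\varepsilon)\le e^{-\gamma_\varepsilon N}$.*

*(b) $E|R(x,x')|^4\le CN^{-2}$.*

*(c) $D(P\|Q)\le C$, and $P(\mathcal E)\le C\,Q(\mathcal E)^{1/2}+e^{-\gamma N}$ for every event $\mathcal E$.*

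**Lemma 2.** *In the setting of Theorem 1, fix a sufficiently small $\zeta>0$ and let*
$$\mathcal G=\Big\{w:\ \|w\|\le2\sqrt{\lambda_q}+\zeta,\ \ \max_i\Big|\sum_jw_{ij}^2-\lambda_q\Big|\le\zeta\Big\}.$$
*Then $P(\mathcal G)\ge1-N^{-10}$. For $w,w'\in\mathcal G$,*
$$H(w)\succeq\gamma\,\mathrm{Id}\qquad\text{and}\qquad|H(w)^{-1}-H(w')^{-1}|\le C|w-w'|.$$

**Lemma 3.** *In the setting of Theorem 1, let $\tau_{ijk}=E[u_{c_i}\otimes u_{c_j}\otimes u_{c_k}\mid w]$. For each $i$, $E\sum_{j,k}|\tau_{ijk}|^2\le C$.*

Undetectability enters only through Lemma 1(a). The proofs are in Appendices A and B.

*Remark 1.* Theorem 1 and Lemma 2 give $E\|M\|\le C$. Every single-layer estimator satisfies $E[|R(c,\hat c)|^2\mid w]\le C\|M\|/N$. By (1), it labels at most $N/K+C\sqrt N$ nodes correctly on average, which is the order achieved by a random guess.

### 4.2 Incompressibility

A *summary* of a layer $G$ is a possibly randomized function $Y$ of $G$ with finitely many values. It has $b$ bits if it takes at most $2^b$ values, in which case $I(G;Y)\le b$.

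**Theorem 2.** *If $(p,\theta)$ is subcritical, then every summary $Y$ of a layer $G$ satisfies*
$$I(c;Y)\le C\Big(1+\frac{I(G;Y)}{d}\Big).$$

In a *one-round scheme*, each of $T$ layers is replaced by a $b$-bit summary, and $\hat c$ is computed from the summaries. The rules may differ between layers and may share randomness.

**Theorem 3.** *Let $(p,\theta)$ be subcritical.*

*(a) If $b\ge d$, every one-round scheme has*
$$E\,\mathrm{acc}(\hat c)\le\frac1K+C\sqrt{\frac{Tb}{Nd}} .$$

*(b) For each $\varepsilon>0$ there is $C_\varepsilon$ with the following property. If $b\ge N$, $T\ge C_\varepsilon$ and $Tb\ge C_\varepsilon Nd\log(1/p)$, then a scheme in which each layer reports its edges among a fixed set of pairs has $E\,\mathrm{acc}(\hat c)\ge1-\varepsilon$.*

The idea is that conditioning on a short summary cannot move a layer very far. A small change turns the layer into one that is independent of the summary, and by Theorem 1 this change has little effect on the posterior. To make small changes possible, we first refine the edges to continuous variables.

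**Lemma 4.** *If $(p,\theta)$ is subcritical, a layer $G$ can be realized as a function of an array $X$ with the following properties.*

*(a) There is an admissible layer $w=w(X)$, with $\lambda_q\le2\lambda$, such that the posterior of $c$ given $X$ is $\mu_w$.*

*(b) For any finite-valued $Y$ jointly distributed with $X$, there is a copy $w'$ of $w$, independent of $Y$, with*
$$E|w-w'|^2\le C\,\frac{I(X;Y)+1}{d}.$$

Lemma 4 and Theorems 2 and 3 are proved in Appendix C.

*Remark 2.* Theorem 2 cannot be extended past the detectability limit. Suppose that one layer yields an estimator with $E\,\mathrm{acc}\ge1/K+\gamma$. This estimator is a summary with $O(N)$ bits, and inequality (9) below shows that it carries information of order $N$. Theorem 2 would allow only $O(N/d)$.

*Remark 3.* For dense subcritical layers, any method that keeps $O(1)$ bits per node of each layer needs order $N$ layers. Majority voting is one such method. A bounded number of raw layers already gives accuracy $1-\varepsilon$.

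*Remark 4.* The connection probabilities may vary across layers. Suppose that each layer follows one of finitely many subcritical parameter sequences, with degree $d_t$ and budget $b_t\ge d_t$. Then Theorem 3(a) holds, by the same proof, with $\sum_t b_t/d_t$ in place of $Tb/d$.

### 4.3 Summaries with feedback

An *$r$-round scheme* uses $T$ new layers in each round. Each layer is replaced by $b$ bits, using a rule that may depend on all summaries from earlier rounds.

**Theorem 4.** *Let $(p,\theta)$ be subcritical.*

*(a) There is $\lambda_0(K)>0$ such that, if $\lambda\le\lambda_0(K)$ and $b\ge d$, every $r$-round scheme has*
$$E\,\mathrm{acc}(\hat c)\le\frac1K+C\sqrt{\frac{(3T)^r\,b}{Nd}} .$$

*(b) Suppose that $p$ is bounded away from zero. There are $C_*,\gamma>0$ such that, if $T\ge C_*$, $b\ge C_*N$ and $(T/C_*)^rb\ge N^2$, some polynomial-time $r$-round scheme has $E\,\mathrm{acc}(\hat c)\ge1/K+\gamma$.*

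For dense, sufficiently weak layers and $b=\lceil C_*N\rceil$, the number of layers needed per round is thus of order $N^{1/r}$. For all dense subcritical layers, $O(\log N)$ rounds bring the total cost down to $O(N\log N)$ bits.

Part (b) uses a quantized version of the noisy power method (Hardt and Price, 2014). Part (a) combines Lemma 4 with the following bound, which we prove by the decomposition of Bauerschmidt and Bodineau (2019). Details are in Appendix D.

**Lemma 5.** *Let $J$ and $A$ be symmetric matrices with zero diagonal, and let $\|J\|\le1/(4K)$. Under the measure proportional to $\exp(\sum_{i<j}J_{ij}\phi(x_i,x_j))$,*
$$\mathrm{Var}\Big(\sum_{i<j}A_{ij}\phi(x_i,x_j)\Big)\le C|A|^2 .$$

## 5 Discussion

In the symmetric model with $d\gg\log N$, the single-layer detectability limit also decides whether layers can be analyzed separately. Above it, a labeling is a useful summary. Strictly below it, and with at least one bit per node, no separately computed summary improves on raw edges by more than a factor of order $\log(1/p)$.

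Several questions remain. We have not closed the gap $\log(1/p)$ in Theorem 3 for sparse layers. The lower bound with feedback is proved only for small $\lambda$, and it is matched only for dense layers. Our proofs also use the symmetry between classes, so general connection matrices would need a matrix-valued version of $H$.

## Appendix A. Proofs of Lemmas 1 and 2

Angle brackets denote averages over independent posterior samples $x,x'$. By Bayes' rule, $(c,x)$ and $(x,x')$ have the same law. We use $|w_{ij}|\le C|\theta|\to0$ throughout.

**Proof of Lemma 1(a).** Suppose instead that $\Pr(|R(c,x)|\ge\varepsilon)\ge e^{-o(N)}$ along a subsequence. We construct a short list that contains a good labeling, and then select from it using held-out pairs.

*The list.* Fix $s\in(0,1)$ and put $\Phi(c,w)=\log\langle e^{sN|R(c,x)|}\rangle$. This function is $C$-Lipschitz in each weight. Given $c$, its Doob martingale over the weights has bounded increments, each with conditional variance at most $C/N$.

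Next, changing one label changes $E[\Phi\mid c]$ by at most $C$. The explicit dependence on $c$ contributes $O(1)$. Each of the at most $N$ affected weight laws contributes $O(1/N)$, because $|\int f(w)\,w\,q(dw)|\le C/N$ for every $C$-Lipschitz $f$. The inequalities of Freedman and Azuma now give, for every $\delta>0$,
$$\Pr(|\Phi-E\Phi|>\delta N)\le e^{-\gamma_\delta N}.$$

By assumption, $\Phi\ge s\varepsilon N-o(N)$ with probability at least $e^{-o(N)}$. Hence $E\Phi\ge s\varepsilon N-o(N)$, and $\Phi\ge3s\varepsilon N/4$ with probability tending to one. Since $|R|\le K$,
$$e^\Phi\le e^{s\varepsilon N/2}+e^{sKN}\mu_w\{x:|R(c,x)|\ge\varepsilon/2\}.$$
The last posterior mass is therefore at least $e^{-sKN}$. With probability tending to one, a list of $\lceil e^{2sKN}\rceil$ posterior samples contains some $x$ with $|R(c,x)|\ge\varepsilon/2$.

*The selection.* Start from a graph with parameters $(p,(1+\eta)\theta)$, weights $w^\circ$ and ratio $\lambda^\circ=(1+\eta)^2\lambda$. Mark each pair independently with probability $\eta_1$, where $(1-\eta_1)(1+\eta)=1+\eta/2$. Replace each marked pair by a new $\mathrm{Bern}(p)$ variable. This gives a graph with parameters $(p,(1+\eta/2)\theta)$, whose weights we call $w^1$.

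The support of $q$ lies between the two values of $w^1_{ij}$. So under the null law there is a coupling with $w_{ij}\sim q$ and $E[w^1_{ij}\mid w_{ij}]=w_{ij}$. Apply the resulting channel $w^1_{ij}\mapsto w_{ij}$ to every pair. The output has law (2), and we build the list from it.

Let $v_{ij}=w_{ij}^\circ\mathbf 1\{ij\text{ is marked}\}$. Given $c$, $w$ and the list, these variables are independent. A pair is marked with conditional probability $\eta_1/(1+w_{ij}\phi(c_i,c_j))=\eta_1(1+o(1))$. On a marked pair, $w_{ij}$ is independent of $(c,w_{ij}^\circ)$. Thus $v_{ij}$ has conditional mean $(1+o(1))\eta_1\lambda^\circ\phi(c_i,c_j)/N$ and second moment at most $C/N$.

It follows that the score $\sum_{i<j}v_{ij}\phi(x_i,x_j)$ has conditional mean
$$\tfrac12\eta_1\lambda^\circ N\big(|R(c,x)|^2+o(1)\big).$$
By Bernstein's inequality, it deviates from this mean by $\delta N$ with probability at most $2e^{-\gamma\delta^2N}$. Choose $\delta$ small relative to $\varepsilon^2$, and then $s$ small relative to $\delta^2$. By a union bound, the list element with the highest score has $|R(c,x)|\ge\varepsilon/4$ with probability tending to one. By (1), this contradicts undetectability. ∎

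**Proof of Lemma 1(b) and (c).** Let $L_x=\prod_{i<j}(1+w_{ij}\phi(x_i,x_j))$ and $L=K^{-n}\sum_xL_x=dP/dQ$. Then
$$E_QL_xL_{x'}=\prod_{i<j}\Big(1+\frac{\lambda_q}{N}\phi(x_i,x_j)\phi(x'_i,x'_j)\Big)\le e^{\lambda_qn|R(x,x')|^2/2}.$$

For independent uniform $x,x'$, the matrix $R$ is an average of independent, bounded, centered terms with identity covariance. Apply Bernstein's inequality on a fine finite net of directions. For a sufficiently small fixed $\varepsilon$, this gives $\Pr(|R|\ge t)\le Ce^{-(1-\eta/4)nt^2/2}$ for $t\le\varepsilon$. Since $\lambda_q\le1-\eta/2$, we obtain
$$E_P\Big[L\,\big\langle e^{\gamma n|R|^2}\mathbf 1\{|R|\le\varepsilon\}\big\rangle\Big]\le E_{\rm unif}\Big[e^{(\gamma+\lambda_q/2)n|R|^2}\mathbf 1\{|R|\le\varepsilon\}\Big]\le C.\tag{4}$$
As $E_P[1/L]=1$, Cauchy–Schwarz gives $E_P\langle e^{\gamma n|R|^2/2}\mathbf 1\{|R|\le\varepsilon\}\rangle\le C$. Together with (a), this proves (b).

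Let $\mathcal A=\{\langle\mathbf 1\{|R|\le\varepsilon\}\rangle\ge1/2\}$. By (a), $P(\mathcal A^c)\le e^{-\gamma N}$. By (4), $E_Q[L^2\mathbf 1_{\mathcal A}]=E_P[L\mathbf 1_{\mathcal A}]\le C$. Cauchy–Schwarz gives the bound on $P(\mathcal E)$. Finally, $\log L\le\min(L,CN^2)$, so $E_P\log L\le C+CN^2e^{-\gamma N}$. ∎

**Proof of Lemma 2.** We use the following bound (Latała et al., 2018, Section 4.3). Let $W$ be a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent, centered and bounded by $\sigma_*$. Suppose that the variances in each row sum to at most $\sigma^2$. Then, for each $\delta\in(0,1)$ and all $t\ge0$,
$$\Pr(\|W\|>2(1+\delta)\sigma+t)\le N e^{-\gamma_\delta t^2/\sigma_*^2}.$$
With Bernstein's inequality for the row sums, this gives $Q(\mathcal G^c)\le CNe^{-\gamma d}$. Since $d\gg\log N$, Lemma 1(c) gives $P(\mathcal G^c)\le N^{-10}$.

On $\mathcal G$, the row sums of $|w_{ij}|^3$ are $o(1)$. Therefore $\|H-((1+\lambda_q)\mathrm{Id}-w)\|\le\zeta+o(1)$, and
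$$H\succeq\big[(1-\sqrt{\lambda_q})^2-2\zeta-o(1)\big]\mathrm{Id}\succeq\gamma\,\mathrm{Id}.$$
For $w,w'\in\mathcal G$, Cauchy–Schwarz gives $|H_{ii}(w)-H_{ii}(w')|^2\le C\sum_j(w_{ij}-w'_{ij})^2$. The off-diagonal entries are Lipschitz, so $|H(w)-H(w')|\le C|w-w'|$. The resolvent identity finishes the proof. ∎

**The examples in Section 3.** Consider a graph with ratio $\lambda^\circ=(1+\eta)^2\lambda$. Suppose that $K=2$ and $\lambda^\circ$ is bounded away from $1$ from below, or that $\lambda^\circ$ is small in terms of $K$. Hoeffding's inequality then gives (4) without the truncation, and hence $E\langle|R|^2\rangle\le C/N$. Since $(K-1)^2|M|^2=N^2\langle|R|^2\rangle$, every estimator has $E|R(c,\hat c)|^2\le CE|M|/N\to0$. So these parameters are undetectable.

## Appendix B. Proofs of Lemma 3 and Theorem 1

Call one node $0$ and number the others $1,\dots,n$, where $n=N-1$. In this appendix, $\langle\cdot\rangle$, $M'$ and $\tau'$ refer to the layer with node $0$ removed. Write $w_j=w_{0j}$ and
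$$\Lambda_a(x)=\prod_{j=1}^n(1+w_j\phi(a,x_j)),\qquad Z=\langle\Lambda_a\rangle .$$
By symmetry, $Z$ does not depend on $a$.

Let $E_q$ integrate $w_1,\dots,w_n$ independently under $q$, with the smaller layer fixed. The true conditional law of these weights has density $Z$ with respect to $q^{\otimes n}$. Given all weights and $c_0=a$, the other labels have density $\Lambda_a/Z$ with respect to the smaller posterior.

Single-node marginals are uniform, so Jensen's inequality gives $\log Z\ge-C\sum_jw_j^2$. Thus $Z\ge\gamma$ on $\mathcal B=\{\sum_jw_j^2\le2\}$. By Lemma 2, $P(\mathcal B^c)\le N^{-10}$. The sums of squares to be estimated are at most $CN^3$, so $\mathcal B^c$ is negligible.

Define
$$\rho(x,x')=N^{-1/2}+\sum_{a,a'}\Big|\frac{\#\{j:(x_j,x_j')=(a,a')\}}{n}-\frac1{K^2}\Big| .$$
Then $|R|\le C\rho$. Since $\mathbf 1\{x_j=a\}=(1+u_a\cdot u_{x_j})/K$, we also have
$$\rho\le C\Big(N^{-1/2}+|R|+\Big|\frac1n\sum_j u_{x_j}\Big|+\Big|\frac1n\sum_j u_{x_j'}\Big|\Big).$$
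Each posterior sample is unconditionally uniform. Lemma 1 and Hoeffding's inequality therefore give
$$E\langle\rho^4\rangle\le CN^{-2},\qquad \Pr(\langle\rho^2\rangle>\varepsilon)\le e^{-\gamma_\varepsilon N}.\tag{5}$$

**An expansion bound.** Let $\xi(w,a')$ be a real function with
$$|\xi(w,a')|\le C|w|,\qquad\sum_{a'}\xi(w,a')=0,\qquad|E_q\xi(w,a')|\le C/N.\tag{6}$$
Put $\Psi(z,t;x)=\prod_j\big(1+z[w_j\phi(a,x_j)+t\xi(w_j,x_j)]\big)$. Let $F$ be either $\Psi(z,0;x)$ or $\partial_t\Psi(z,0;x)$. Write $F^{[s]}$ for the coefficient of $z^s$, and $F^{[\ge s]}=\sum_{k\ge s}F^{[k]}$. For any two polynomials $F,\tilde F$ of this kind,
$$\big|E_q[F^{[\ge s]}(x)\tilde F^{[\ge s]}(x')]\big|\le C\rho(x,x')^s,\qquad s=2,3.\tag{7}$$

To prove this, take complex $t,t',z'$ with $|t|,|t'|\le1$ and $|z'|\le2$. By independence and (6),
$$E_q[\Psi(z,t;x)\tilde\Psi(z',t';x')]=\prod_j\big(1+g(x_j,x_j')/N\big),$$
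where $g$ sums to zero over $[K]^2$ and $|g|\le C(1+|z|)$. Since $|1+y|\le\exp(\mathrm{Re}\,y+|y|^2/2)$, the modulus of this product is at most
$$\exp\big(C(1+|z|)\rho+C(1+|z|)^2/N\big).$$
This is bounded for $|z|\le2+1/\rho$. By Cauchy's estimates in all four variables,
$$|E_q[F^{[k]}(x)\tilde F^{[k']}(x')]|\le C(2+1/\rho)^{-k}2^{-k'}.$$
Summing over $k,k'\ge s$ proves (7).

In particular, $Z-1=\langle\Lambda_a^{[\ge2]}\rangle$, so $E_q(Z-1)^2\le C\langle\rho^2\rangle$.

**Proof of Lemma 3.** Let $A=E\sum_{k,l}|\tau_{0kl}|^2$. By symmetry, $E[u_{c_l}\mid c_0,w]=M_{0l}u_{c_0}$. The terms with $k=0$ or $l=0$ therefore contribute at most $CE\sum_lM_{0l}^2=CE|M|^2/N$, which is bounded by Lemma 1(b).

For $k,l\ge1$,
$$Z\tau_{0kl}=\frac1K\sum_au_a\otimes\langle\Lambda_a\,u_{x_k}\otimes u_{x_l}\rangle=\sum_jw_j\tau'_{jkl}+\Delta_{kl},$$
where $\Delta$ is the contribution of $\Lambda_a^{[\ge2]}$. By (7),
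$$E_q|\Delta|^2\le C\langle(n\,\mathrm{tr}R)^2\rho^2\rangle\le CN^2\langle\rho^4\rangle .$$
This has bounded expectation by (5).

Write $t_j=(\tau'_{jkl})_{k,l}$, $\ell=\sum_jw_jt_j$ and $S=E_q|\ell|^2=(\lambda_q/N)\sum_j|t_j|^2$. Since $\tau'$ is a conditional expectation of $\tau$, Jensen's inequality and exchangeability give $ES\le\lambda_qA$.

We must show that the factor $1/Z$ has little effect on this contraction. Fix a small $\zeta>0$, and let
$$\delta=E_q\mathbf 1\{Z<1-\zeta/2\}\le C\zeta^{-2}\langle\rho^2\rangle.$$
Split $|\ell|^2=\sum_jw_j^2|t_j|^2+\sum_{i\ne j}w_iw_j\,t_i\cdot t_j$. Resampling one weight multiplies $Z$ by $1+o(1)$, so the probability of $Z<1-\zeta$ given $w_j$ is at most $\delta$. The off-diagonal sum has $L^2$ norm at most $\sqrt2S$. Consequently
$$E_q\big[|\ell|^2\mathbf 1\{Z<1-\zeta\}\big]\le(\delta+\sqrt{2\delta})S .$$

Now use $\mathbf 1_{\mathcal B}/Z\le(1-\zeta)^{-1}+C\mathbf 1\{Z<1-\zeta\}$, the second part of (5), and $S\le CN^2$. For small $\zeta$, these give
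$$E\,E_q[|\ell|^2\mathbf 1_{\mathcal B}/Z]\le(1-\eta/4)A+o(1).$$
The contribution to $A$ from $k,l\ge1$ on $\mathcal B$ is $E\,E_q[|\ell+\Delta|^2\mathbf 1_{\mathcal B}/Z]$. By Minkowski's inequality,
$$A\le\big(\sqrt{(1-\eta/4)A}+C\big)^2+C .$$
Hence $A\le C$. ∎

**Proof of Theorem 1.** By exchangeability, it suffices to bound the expected squared norm of row $0$ by $C/N$. By symmetry we may condition on $c_0=1$. For $k\ge1$,
$$(K-1)Z\,(HM)_{0k}=\langle V\cdot u_{x_k}\rangle,$$
where
$$V=u_1\Lambda_1+\sum_j\xi(w_j,x_j)\prod_{l\ne j}(1+w_l\phi(1,x_l)),\qquad \xi(w,a)=\frac{(1+w\phi(1,a))(w^2u_1-wu_a)}{1-w^2}.$$
We have $K^{-1}\sum_a\phi(1,a)u_a=u_1$ and $\xi(w,a)=-wu_a+O(w^2)$. So each coordinate of $\xi$ satisfies (6), and we can expand $V$ by orders as above.

*Order zero* vanishes because $\langle u_{x_k}\rangle=0$.

*Order one* also vanishes. The conditional posterior mean of $u_{x_k}$ given $x_j$ is $M'_{jk}u_{x_j}$. The term of node $j$ is therefore $M'_{jk}$ times
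$$\frac1K\sum_a\big(w_j\phi(1,a)u_1+\xi(w_j,a)\big)\cdot u_a=(K-1)\Big(w_j+\frac{w_j^3-w_j}{1-w_j^2}\Big)=0 .$$

*Order two* is
$$V^{[2]}=\sum_{j\ne l}w_l\,\phi(1,x_l)\,B(w_j)u_{x_j},\qquad\text{where}\quad B(w)u_a=\tfrac12w\phi(1,a)u_1+\xi(w,a).$$
Such a matrix $B(w)$ exists because the right side sums to zero over $a$. It satisfies $|B(w)|\le C|w|$ and $|E_qB|\le C/N$. Each term of $\langle V^{[2]}\cdot u_{x_k}\rangle$ is a contraction of $w_lB(w_j)\otimes u_1$ with $\tau'_{jlk}$.

Split $B$ into its mean and its centered part. Centered terms are orthogonal unless they involve the same pair $\{j,l\}$. For the mean part, use orthogonality in $l$ and Cauchy–Schwarz in $j$. Together these give
$$E_q\langle V^{[2]}\cdot u_{x_k}\rangle^2\le CN^{-2}\sum_{j,l}|\tau'_{jlk}|^2 .$$
By Lemma 3 and Jensen's inequality, the sum over $k$ has expectation at most $C/N$.

*Higher orders* satisfy, by (7),
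$$\sum_kE_q\langle V^{[\ge3]}\cdot u_{x_k}\rangle^2=n\Big\langle E_q\big[V^{[\ge3]}(x)^\top R(x,x')V^{[\ge3]}(x')\big]\Big\rangle\le CN\langle\rho^4\rangle .$$
This also has expectation at most $C/N$.

For the diagonal entry,
$$(K-1)Z((HM)_{00}-1)=\langle(V-u_1\Lambda_1)\cdot u_1\rangle .$$
There is no term of order zero, and the term of order one has posterior mean zero. By (7), the second moment is at most $C\langle\rho^2\rangle$, whose expectation is at most $C/N$.

Finally, every entry $f$ of row $0$ of $HM-\mathrm{Id}$ satisfies
$$E[f^2\mathbf 1_{\mathcal B}]=E\,E_q[(Zf)^2\mathbf 1_{\mathcal B}/Z]\le C\,E\,E_q(Zf)^2 .$$
Summing the bounds above proves the theorem. ∎

## Appendix C. Proofs of Theorems 2 and 3

We use the transportation inequality of Talagrand (1996) in the following form. Let $Q_0$ be a finite product of standard exponential laws. Any law $\nu$ can be coupled with $Q_0$ so that
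$$E\sum_e\min(1,|X_e-X_e'|^2)\le C\,D(\nu\|Q_0),\tag{8}$$
with $C$ universal. The result is usually stated for two-sided exponential laws. Attaching independent signs and then taking absolute values gives (8).

**Proof of Lemma 4.** Let $t=\log(1/p)$. For a small fixed $\varepsilon>0$, put $\kappa=(1-e^{-\varepsilon})/\varepsilon$ and
$$\omega(y)=\frac{\theta}{\kappa(1-p)}\Big(\min\Big\{1,\frac{(y-t)_+}{\varepsilon}\Big\}-p\kappa\Big).$$
Under the standard exponential law, $\omega$ has mean zero and conditional mean $\theta$ on $\{y>t\}$.

Let $\beta=(1-p\kappa)/(\kappa(1-p))=1+O(\varepsilon)$. The values of $\omega$ lie between $-\theta p/(1-p)$ and $\beta\theta$, and its variance is at most $\beta\lambda/N$. Its law $q$ is therefore admissible for small $\varepsilon$, with $\lambda_q\le2\lambda$.

Given $c$, draw the $X_{ij}$ independently with densities $(1+\omega(y)\phi(c_i,c_j))e^{-y}$ on $y>0$. Then $G_{ij}=\mathbf 1\{X_{ij}>t\}$ has the required law, and $w_{ij}=\omega(X_{ij})$ satisfies (a). The likelihood ratio depends only on $w$, so Lemma 1(c) gives $D(P_X\|Q_0)\le C$.

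For each value $y$ of $Y$, use (8) to couple $P_{X\mid Y=y}$ with $Q_0$, and then $Q_0$ with $P_X$. Gluing the two couplings gives an array $X'$ whose conditional law given $Y$ is always $P_X$. Now
$$E\,D(P_{X\mid Y}\|Q_0)=I(X;Y)+D(P_X\|Q_0),$$
and the cost in (8) obeys the triangle inequality up to a factor $2$. Hence
$$E\sum_e\min(1,|X_e-X'_e|^2)\le C(I(X;Y)+1).$$
Put $w'=\omega(X')$. Since $|\omega(y)-\omega(y')|^2\le C\theta^2\min(1,|y-y'|^2)$ and $\theta^2\le1/d$, part (b) follows. ∎

**Proof of Theorem 2.** Realize $G$ as in Lemma 4 and generate $Y$ from $G$, so that $I(X;Y)=I(G;Y)$. The posterior of $c$ given $Y$ is $E[\mu_w\mid Y]$. Since $w'$ is independent of $Y$ and has the law of $w$, the measure $E[\mu_{w'}\mid Y]$ is the prior. By joint convexity of relative entropy,
$$I(c;Y)\le E\,D(\mu_w\|\mu_{w'}).$$

The exponential form (3) gives
$$D(\mu_w\|\mu_{w'})+D(\mu_{w'}\|\mu_w)=(K-1)\sum_{i<j}(J_{ij}-J_{ij}')\big(M_{ij}(w)-M_{ij}(w')\big).$$
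The right side is at most $C|w-w'|\,|M(w)-M(w')|$, and it never exceeds $CN^2$.

Let $e(w)=|H(w)M(w)-\mathrm{Id}|$. For $w,w'\in\mathcal G$, Lemma 2 gives
$$|M(w)-M(w')|\le C\big(|w-w'|+e(w)+e(w')\big).$$
Both layers have law $P$, so Theorem 1 and Lemma 2 apply to each, whatever their joint law. Therefore
$$I(c;Y)\le CE|w-w'|^2+CE\,e(w)^2+CN^{-8}\le C\Big(1+\frac{I(G;Y)}d\Big).\qquad∎$$

**Proof of Theorem 3(a).** For a fixed labeling $x$ and uniform $c$, Hoeffding's inequality gives $Ee^{\gamma N|R(c,x)|^2}\le2$. The variational formula for relative entropy then gives $\gamma N\,E|R(c,\hat c)|^2\le I(c;\hat c)+\log2$. By (1),
$$E\,\mathrm{acc}(\hat c)\le\frac1K+C\sqrt{\frac{I(c;\hat c)+1}{N}}.\tag{9}$$
Condition on the randomness of the scheme. The summaries are then independent given $c$, so $I(c;\hat c)\le\sum_tI(c;Y^t)\le CTb/d$. ∎

**Proof of Theorem 3(b).** Divide the pairs into $m=\lceil C_1Nd\log(1/p)/b\rceil$ blocks of nearly equal size. Since $b\ge N\ge d\log(1/p)$, we have $m\le CN$.

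In a given layer, a block of $n_0\asymp N^2/m$ pairs has at most $2n_0p$ edges, except with probability $e^{-\gamma d}$. Such edge sets can be encoded in $Cn_0p\log(1/p)$ bits. This is less than $b$ when $C_1$ is large.

Fix an integer $s$. If $C_\varepsilon$ is large then $T\ge sm$, so each block can be assigned to $s$ layers of its own. With probability tending to one, the reports form $s$ complete layers that are independent given $c$.

Let $\hat c$ maximize the sum over these layers of $\sum_{i<j}w_{ij}\phi(x_i,x_j)$. Given $c$, this score has mean $\frac12s\lambda(N|R(c,x)|^2-(K-1)^2)$. By Bernstein's inequality and a union bound over $K^N$ labelings, all deviations are at most $C\sqrt sN$ with probability tending to one. Thus
$$|R(c,\hat c)|^2\ge K-1-C/\sqrt s-o(1).$$

Let $f_{aa'}$ be the fraction of nodes with $(c_i,\hat c_i)=(a,a')$. The row sums of this table tend to $1/K$, and
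$$|R(c,\hat c)|^2=K^2\sum_{a,a'}f_{aa'}^2-K\sum_{a'}\Big(\sum_af_{aa'}\Big)^2+o(1).$$
Among tables with row sums $1/K$, the maximum $K-1$ is attained only when $Kf$ is a permutation matrix. By compactness, a large $s$ gives $E\,\mathrm{acc}(\hat c)\ge1-\varepsilon$. ∎

## Appendix D. Proof of Theorem 4

**Proof of Lemma 5.** Let $U$ have rows $u_{x_i}$, and put $B=J+\mathrm{Id}/(2K)$. All rows of $U$ have the same norm, so the measure is proportional to $\exp(\frac12\mathrm{tr}\,U^\top BU)$.

Let $h=BU+B^{1/2}\Gamma$, where $\Gamma$ is an independent standard Gaussian matrix. Given $h$, the labels are independent, with probabilities proportional to $e^{h_i\cdot u_a}$. The density of $h$ is proportional to
$$\exp\big(-\tfrac12\mathrm{tr}\,h^\top B^{-1}h\big)\prod_i\sum_ae^{h_i\cdot u_a}.$$
Its negative logarithm has Hessian at least $4K/3-(K-1)\ge1$. So $h$ satisfies a Poincaré inequality with constant $1$.

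Let $f(U)$ be linear, or equal to $\frac12\mathrm{tr}\,U^\top AU$. The Efron–Stein inequality gives $\mathrm{Var}(f\mid h)\le CE[|\nabla f|^2\mid h]$. Also $E[f\mid h]=f(\bar U(h))$, where $\bar U(h)=E[U\mid h]$ is $C$-Lipschitz and $\nabla f(\bar U(h))=E[\nabla f\mid h]$. Combining the two parts of the variance,
$$\mathrm{Var}\,f\le CE|\nabla f(U)|^2 .$$
Since $EU=0$, the linear case gives $E|AU|^2\le C|A|^2$. In the quadratic case $\nabla f=AU$, which proves the lemma. ∎

**Proof of Theorem 4(a).** Condition on the randomness of the scheme. Let $S$ be the record of the first $k$ rounds, and put $I_k=I(c;S)$. Take one layer of the next round, realized through $X$ as in Lemma 4. Let $Y$ be its summary and put $Y^*=(S,Y)$. Since $S$ and $X$ are independent given $c$,
$$I(c;Y^*\mid X)\le I_k,\qquad I(X;Y^*)\le I_k+b .$$

Apply Lemma 4(b) to $Y^*$, and let $\nu$ be the posterior of $c$ given $(X,Y^*)$. Joint convexity gives $I(c;Y^*)\le E\,D(\nu\|\mu_{w'})$. By the variational formula for relative entropy,
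$$D(\nu\|\mu_{w'})=D(\nu\|\mu_w)+\sum_x\nu(x)\log\frac{\mu_w(x)}{\mu_{w'}(x)}\le2D(\nu\|\mu_w)+\log\sum_x\frac{\mu_w(x)^2}{\mu_{w'}(x)} .$$
The last term equals $F(2J-J')-2F(J)+F(J')$, where $F$ is the logarithm of the normalizing constant in (3). It never exceeds $CN^2$.

We have $\|J\|\le\|w\|+C\max_i\sum_jw_{ij}^2$. Choose $\lambda_0$ and the constant $\zeta$ of Lemma 2 small. For $w,w'\in\mathcal G$, every matrix on the segment from $J'$ to $2J-J'$ then has norm at most $1/(4K)$. Lemma 5 bounds the second derivative of $F$ along this segment, so the last term is at most $C|w-w'|^2$.

Since $E\,D(\nu\|\mu_w)=I(c;Y^*\mid X)$, we obtain
$$I(c;Y^*)\le2I_k+C\,\frac{I_k+b+1}{d}+CN^{-8}\le3I_k+\frac{Cb}{d}.$$
Thus $I(c;Y\mid S)\le2I_k+Cb/d$. The summaries in one round are independent given $(c,S)$, so
$$I_{k+1}\le3TI_k+CTb/d .$$
As $I_0=0$, it follows that $I_r\le C(3T)^rb/d$. Now apply (9). ∎

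**Proof of Theorem 4(b).** Let $m=\min(N,\lfloor b/(C_1N)\rfloor)$, with $C_1$ a large constant and $C_*\ge C_1$. Use at most $N^2$ layers per round and at most $1+\lceil\log_2(N/m)\rceil$ rounds. We keep the names $T$ and $r$ for the numbers used.

Let $U$ have rows $u_{c_i}$. Condition on labels with $U^\top U/N=\mathrm{Id}+o(1)$, an event whose probability tends to one. Let $\Pi$ be the projection onto the column space of $U$.

*The scheme.* Let $V_0$ be an $N\times m$ matrix of independent signs. In round $k+1$, layer $t$ reports $w^tV_k$. Each entry is rounded, independently and without bias, to a neighboring multiple of $\delta_k=|V_k|/\sqrt{Nm}$.

The weights are $O(N^{-1/2})$ and have conditional means $O(1/N)$, so $\|w^t\|\le C$ except with probability $e^{-\gamma N}$. On this event the reported integers have sum of squares at most $CNm$, and a unary code fits in $b$ bits. A union bound over the layers lets us ignore the exceptions.

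Let $V_{k+1}$ be $T^{-1/2}$ times the sum of the reports, plus $\sqrt T\lambda(K-1)V_k/N$. Since $E[w^t\mid c]=\frac\lambda N(UU^\top-(K-1)\mathrm{Id})$,
$$V_{k+1}=\sqrt T\,\frac\lambda N\,UU^\top V_k+\Xi_k,\qquad \Xi_k=W_kV_k+\Delta_k .$$
Given the past, $W_k$ is symmetric with independent centered subgaussian entries of scale $O(N^{-1/2})$. Given also the current layers, the rounding error $\Delta_k$ has independent centered subgaussian entries of scale $O(\delta_k)$. Standard norm bounds and a second moment calculation give, conditionally on the past,
$$\Pr(\|\Xi_k\|>C\|V_k\|)\le e^{-\gamma N},\qquad E|\Pi\Xi_k|^2\le\frac{Cm}{N}\|V_k\|^2 .$$

*Progress.* Put $\alpha_k=\|(\mathrm{Id}-\Pi)V_k\|/|\Pi V_k|$, so that $\|V_k\|\le(1+\alpha_k)|\Pi V_k|$. We have $\|V_0\|\le C\sqrt N$ with probability tending to one, and $E|\Pi V_0|^2=m(K-1)$. By the Paley–Zygmund inequality, $\alpha_0\le C\sqrt{N/m}$ with probability at least $\gamma$.

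By Markov's inequality, $|\Pi V_{k+1}|\ge\frac12\lambda\sqrt T\,|\Pi V_k|$ except with conditional probability $Cm(1+\alpha_k)^2/(NT)$. When this bound and the norm bound on $\Xi_k$ both hold,
$$\alpha_{k+1}\le C_2(1+\alpha_k)/\sqrt T .$$
For large $C_*$, induction gives $\alpha_k\le2^{-k}\alpha_0+1$. The failure probabilities therefore sum to at most $C/T+o(1)$. With probability bounded away from zero,
$$\alpha_r\le C\,(C_2/\sqrt T)^r\sqrt{N/m}+2C_2/\sqrt T .$$
By the hypothesis on $T^rb$, or by one of the two caps if it was reached, this is as small as we wish when $C_*$ is large.

*The labels.* Let $v$ be a top left singular vector of $V_r$. Then $|(\mathrm{Id}-\Pi)v|\le\sqrt K\alpha_r$. The vector $\Pi v$ is constant on classes, so $\|\Pi v\|_1\ge\gamma\sqrt N$. For $\sigma=\mathrm{sign}(v)\in\{\pm1\}^N$,
$$\sigma\cdot\Pi v\ge\|\Pi v\|_1-2\|(\mathrm{Id}-\Pi)v\|_1\ge\gamma\sqrt N .$$
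Hence $|U^\top\sigma|\ge\gamma N$. Give label $1$ to the nodes with $\sigma_i=1$ and label $2$ to the others. Then $R(c,\hat c)(u_1-u_2)=KU^\top\sigma/N$, so $|R(c,\hat c)|\ge\gamma$. This holds with probability bounded away from zero, and (1) completes the proof. ∎
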